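# Coordinate-free jumps of nonlinear differential-algebraic equations beyond involutivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the coordinate-free consistency projector of Chen and Trenn (2021) extends when the distribution $\ker E$ of a DAE $E(x)\dot x=F(x)$ is not involutive. All results are local and concern smooth index-1 DAEs in $\mathbb R^n$ with $E$ of constant rank $r<n$. First, we show that a generic class of such DAEs admits a coordinate-free singular perturbed system approximation if and only if $r(n-r)>n$. The same threshold holds for coordinate-free projectors, apart from the automatically involutive cases $r=0$ and $r=n-1$. Then we treat every $E$ with $n-r=2$ whose kernel has a derived flag of constant ranks. A coordinate-free projector exists for generic $F$ unless the involutive closure of $\ker E$ has dimension 3 or 4, in which case it exists for no $F$. At last, we give a DAE in $\mathbb R^5$ for which impulse-free jumps are not unique, but coordinate invariance selects exactly one smooth projector.

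## 1. Introduction

We study jumps from inconsistent initial points of a differential-algebraic equation (DAE)
$$\Xi:\quad E(x)\dot x=F(x),\tag{1}$$
where $x$ lies in an open set $X\subseteq\mathbb R^n$, the maps $E,F$ are $\mathcal C^\infty$-smooth, and the square matrix $E(x)$ has constant rank $r<n$. The DAE is of index 1 throughout, and $m=n-r$ is the number of its algebraic constraints. Its $\mathcal C^1$-solutions evolve on the consistency space $M^*$, so a point $x_0^-\notin M^*$ must first jump to some $x_0^+\in M^*$.

For linear DAEs, the jump is given by the consistency projector of Liberzon and Trenn (2009). Chen and Trenn (2021) observed that the nonlinear jump rule of Liberzon and Trenn (2012) and the MATLAB function *decic* depend on the chosen coordinates. They constructed a coordinate-free projector and a singular perturbed system from the index-1 nonlinear Weierstrass form **(INWF)**
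$$\dot\xi_1=F^*(\xi_1),\qquad 0=\xi_2,$$
and proved that this form exists exactly when $\mathcal E=\ker E$ is involutive. Chen and Trenn (2022) call a jump *impulse-free* if it follows a curve tangent to $\mathcal E$, and their uniqueness theory for such jumps again rests on involutivity.

Involutivity is exceptional as soon as $m\ge2$ and $r\ge1$. Without it, a point has many impulse-free jumps, and the above results do not decide whether one of them can be selected independently of coordinates.

The aim of this paper is to decide this question, both for the projector and for the perturbed system. For generic DAEs, the answer is as follows (Theorem 10).

| Dimensions | Coordinate-free projector | Coordinate-free perturbed system |
|---|---|---|
| $m=1$ or $r=0$ | yes (Chen and Trenn, 2021) | no |
| $r=1$ and $m\ge2$, or $r=m=2$ | no | no |
| $r,m\ge2$ and $n\ge5$ | yes | yes |

Thus, from dimension five on, involutivity is far from necessary. For $m=2$, we also settle the non-generic maps $E$, under a constant rank assumption and for generic $F$ (Theorem 15). The negative results hold for individual DAEs and assume nothing about how a rule depends on $(E,F)$.

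We use several tools from the geometry of distributions. The count showing that generic distributions have functional invariants when $rm>n$ is classical (see the introduction of Doubrov and Zelenko, 2009). The passage to $n$ independent invariants follows Kruglikov and Lychagin (2016). We also use abnormal curves (Bryant and Hsu, 1993; Doubrov and Zelenko, 2009), Cartan's deprolongation (see Kruglikov, 2011) and the curvatures of dynamic pairs (Jakubczyk and Kryński, 2013). Our contribution is the construction of projectors and perturbed systems from these tools, together with the matching obstructions.

Section 2 contains the definitions. In Section 3, we replace the **(INWF)** by a form which does not need involutivity. The obstructions are proved in Section 4. Sections 5 and 6 treat generic DAEs and DAEs with two constraints. An example is given in Section 7 and conclusions in Section 8.

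## 2. Notations and some preliminaries of index-1 DAEs

All objects are smooth and are considered near a point $x_p\in M^*$. The annihilator of a distribution $\mathcal D$ is denoted by $\mathcal D^\perp$. Its *derived flag* is $\mathcal D_0=\mathcal D$, $\mathcal D_{j+1}=\mathcal D_j+[\mathcal D_j,\mathcal D_j]$. When the ranks of the $\mathcal D_j$ are constant, we call their sequence the *growth* of $\mathcal D$.

Two DAEs are *ex-equivalent* via a local diffeomorphism $\psi$ if, for an invertible matrix function $Q$,
$$\tilde E\circ\psi=QE(\mathrm D\psi)^{-1},\qquad \tilde F\circ\psi=QF.$$
Choose $Q$ with $QE=\left[\begin{smallmatrix}E_1\\0\end{smallmatrix}\right]$ and $QF=\left[\begin{smallmatrix}F_1\\F_2\end{smallmatrix}\right]$, where $E_1$ has $r$ rows. Index 1 means that $\left[\begin{smallmatrix}E_1\\ \mathrm DF_2\end{smallmatrix}\right]$ is invertible on $M^*=\{F_2=0\}$. Hence
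$$T_qX=T_qM^*\oplus\mathcal E(q),\qquad q\in M^*,\tag{2}$$
and there is a unique vector field $v$ on $M^*$ with $Ev=F$. We call $(\mathcal E,M^*,v)$ the *triple* of $\Xi$.

**Lemma 1.** *In any coordinates $(z,u)\in\mathbb R^r\times\mathbb R^m$ with $M^*=\{u=0\}$, a $Q$-transformation brings $\Xi$ to*
$$\dot z-A(z,u)\dot u=v(z),\qquad 0=u,\tag{3}$$
*where $\mathcal E=\{\mathrm dz=A\,\mathrm du\}$. Consequently, two DAEs are ex-equivalent via $\psi$ if and only if $\psi$ maps one triple to the other.*

**Proof.** By (2), the block of $E_1$ multiplying $\dot z$ is invertible. Multiplying by its inverse and using Hadamard's lemma, we get $\dot z-A\dot u=v(z)+Cu$ and $0=Gu$, with $G$ invertible near $x_p$. Row operations give (3). Since (3) is determined by the triple, a diffeomorphism matching the triples is an ex-equivalence. The converse follows from the definitions. ∎

By (3), every triple satisfying (2) comes from a DAE. Moreover, for a fixed $E$, every pair $(M^*,v)$ satisfying (2) comes from some $F$.

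**Definition 2 (projector and perturbed system).** A *projector* of $\Xi$ at $x_p$ is a smooth germ $\Omega:(X,x_p)\to M^*$ such that $\Omega(q)=q$ and $\ker\mathrm D\Omega(q)=\mathcal E(q)$ for $q\in M^*$. It is *impulse-free* if each $x$ is joined to $\Omega(x)$ by a curve tangent to $\mathcal E$.

A *perturbed system* is a family of ODEs $\dot x=W_\epsilon(x)$, $\epsilon>0$, on a common neighborhood of $x_p$, with the following property for some projector $\Omega$. For every neighborhood $U$ of $x_p$, there are a neighborhood $V$ and $T>0$ such that the solutions $\bar x(t,\epsilon)$ starting from $x_0^-\in V$ stay in $U$ on $[0,T]$ for small $\epsilon$, and
$$\lim_{\epsilon\to0}\bar x(t,\epsilon)=x(t),\qquad 0<t\le T.$$
Here $x(t)$ is the $\mathcal C^1$-solution of $\Xi$ starting from $\Omega(x_0^-)$. Two families are identified if they agree on a neighborhood of $x_p$ independent of $\epsilon$.

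The condition on $\mathrm D\Omega$ says that $\Omega$ agrees to first order with the linear consistency projector.

**Definition 3 (coordinate-free rule).** A *class* is a set of DAE germs which is closed under ex-equivalence and under small moves of the base point in $M^*$. It is *generic* if, for some $k$, it contains all germs whose triple has its $k$-jet in some open dense set.

A *coordinate-free projector* on a class assigns a projector to every germ, such that

1. the projector assigned at $x_p$ also represents those assigned at nearby points of $M^*$;
2. $\tilde\Omega\circ\psi=\psi\circ\Omega$ whenever $\Xi$ is ex-equivalent to $\tilde\Xi$ via $\psi$.

A *coordinate-free perturbed system* is defined in the same way, with $\tilde W_\epsilon=\psi_*W_\epsilon$ in item 2.

**Remark 4.** The projector of a coordinate-free perturbed system is coordinate-free, because $\Omega(x_0^-)=\lim_{t\to0^+}\lim_{\epsilon\to0}\bar x(t,\epsilon)$.

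## 3. Radial Weierstrass form and singular perturbed system

We say that (3) is in *radial Weierstrass form* if
$$A(z,u)u=0.\tag{4}$$
This is the analogue of the radial gauge for connections, and the **(INWF)** is the case $A=0$. Under (4), the jump $(z,u)\to(z,0)$ along a ray is impulse-free. Different radial coordinates give different jumps in general, so they have to be chosen intrinsically.

**Definition 5 (canonical immersion).** A *canonical immersion* on a class assigns to every DAE germ an immersion germ $\Phi:(X,x_p)\to\mathbb R^\nu$, defined up to a constant orthogonal transformation of $\mathbb R^\nu$. Up to such transformations, it must satisfy item 1 of Definition 3, and $\tilde\Phi\circ\psi=\Phi$ for every ex-equivalence $\psi$.

**Theorem 6.** *A class with a canonical immersion has a coordinate-free impulse-free projector $\Omega$ and a coordinate-free perturbed system with projector $\Omega$. The latter has the form $E_\epsilon(x)\dot x=F(x)$, where $E_\epsilon$ is smooth in $(x,\epsilon)$, is invertible for $\epsilon>0$, and satisfies $E_0=E$. Moreover, with $C$ independent of $\epsilon$,*
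$$\|\bar x(t,\epsilon)-x(t)\|\le Ce^{-t/\epsilon},\qquad 0\le t\le T.\tag{5}$$

**Proof.** Define $P(x):\mathbb R^\nu\to\mathcal E(x)$ by requiring that $\mathrm D\Phi(x)P(x)$ be the orthogonal projection onto $\mathrm D\Phi(x)\mathcal E(x)$. For $q\in M^*$ and small $w\in\mathcal E(q)$, solve
$$\gamma'(s)=P(\gamma(s))\,\mathrm D\Phi(q)w,\qquad\gamma(0)=q,$$
and set $\operatorname{Exp}(q,w)=\gamma(1)$. Then $\operatorname{Exp}(q,sw)=\gamma(s)$ is tangent to $\mathcal E$, and $\gamma'(0)=w$. By (2), $\operatorname{Exp}$ is a local diffeomorphism. Hence $\Omega(\operatorname{Exp}(q,w)):=q$ is an impulse-free projector. In the variables $(q,w)$, define the perturbed system by
$$\dot q=v(q),\qquad P(q)\frac{\mathrm d}{\mathrm dt}\big(\mathrm D\Phi(q)w\big)=-\frac w\epsilon.\tag{6}$$
These definitions are local, use only the triple and $\Phi$, and are unchanged by orthogonal transformations of $\mathbb R^\nu$. Thus they are coordinate-free.

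To check the remaining claims, take coordinates $z$ on $M^*$ and a frame $e_1,\dots,e_m$ of $\mathcal E|_{M^*}$ for which the vectors $\mathrm D\Phi\,e_j$ are orthonormal. Write $w=\sum u_je_j$. In the coordinates $(z,u)$, the rays are tangent to $\mathcal E$, so (4) holds. The matrix
$$\Gamma_{ij}(z)=\langle\mathrm D\Phi\,e_i,\;v(\mathrm D\Phi\,e_j)\rangle$$
is skew-symmetric, and (6) reads
$$\dot z=v(z),\qquad\dot u=-\Gamma u-u/\epsilon.\tag{7}$$
Hence $z(t)$ follows the DAE exactly and $\|u(t)\|=e^{-t/\epsilon}\|u(0)\|$. This gives (5) and the property in Definition 2.

Finally, by (4), system (7) is equivalent to
$$\begin{bmatrix}I&-A\\0&-\epsilon(I+\epsilon\Gamma)^{-1}\end{bmatrix}\begin{bmatrix}\dot z\\\dot u\end{bmatrix}=\begin{bmatrix}v+A\Gamma u\\u\end{bmatrix}.$$
For $\epsilon=0$, this DAE is ex-equivalent to $\Xi$. Undoing that equivalence for all $\epsilon$ gives $E_\epsilon$. ∎

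## 4. Obstructions to coordinate-free rules

A coordinate-free rule must be preserved by every ex-equivalence of a DAE with itself. This is the only property of a rule used in this section.

**Lemma 7.** *Let $h$ vanish on $M^*$, with $\mathrm dh(x_p)\ne0$. Let $Y_0,\dots,Y_l$ be vector fields with $Y_0(x_p)\notin\mathcal E(x_p)$. Assume that, for every polynomial $\varphi$, the flow of $\sum_{j=0}^l\varphi^{(j)}(h)Y_j$ preserves $\mathcal E$. Then no class containing $\Xi$ has a coordinate-free projector.*

**Proof.** Suppose that $\Omega$ is the assigned projector. For $k>l$, the field
$$Z_k=\sum_{j=0}^lk(k-1)\cdots(k-j+1)\,h^{k-j}Y_j$$
vanishes on $M^*$. Its flow $\psi_t$ fixes $M^*$ pointwise and therefore preserves the whole triple. By Lemma 1, the germs satisfy $\Omega\circ\psi_t=\psi_t\circ\Omega=\Omega$. Differentiating each Taylor coefficient in $t$, we see that $\mathrm D\Omega\,Z_k$ has zero Taylor series at $x_p$.

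By Lagrange interpolation, there are constants $c_k$ such that $p(0)=\sum_{k=l+1}^{2l+1}c_kp(k)$ for all polynomials $p$ of degree at most $l$. Hence
$$\sum_{k=l+1}^{2l+1}c_kh^{2l+1-k}Z_k=h^{2l+1}Y_0.$$
Thus $h^{2l+1}\mathrm D\Omega\,Y_0$ has zero Taylor series. Formal power series have no zero divisors, so $\mathrm D\Omega\,Y_0$ vanishes at $x_p$. This contradicts $\ker\mathrm D\Omega(x_p)=\mathcal E(x_p)$. ∎

**Theorem 8.** *(a) No class containing $\Xi$ has a coordinate-free projector if one of the following holds:*

- *$r=1$ and $\mathcal E=\ker\omega$, where $\mathrm d\omega|_{\mathcal E}$ has constant nonzero rank;*
- *$m=2$, the derived flag of $\mathcal E$ has constant ranks, and the involutive closure of $\mathcal E$ has dimension $d\in\{3,4\}$.*

*(b) If $\mathcal E$ is involutive, no class containing $\Xi$ has a coordinate-free perturbed system.*

**Proof.** (a) We use the normal forms of Pfaff and Engel (Bryant et al., 1991, Chapter II). When $m=2$, they are applied on the leaves $c=\mathrm{const}$ of the involutive closure, with $c\in\mathbb R^{n-d}$ as a parameter. They give coordinates in which $\mathcal E$ is defined by
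$$\begin{array}{ll}
r=1:&\mathrm dy_0-y_1\cdot\mathrm d\tau=0,\qquad \tau,y_1\in\mathbb R^s,\ s\ge1,\\
m=2,\ d=3:&\mathrm dy_0-y_1\mathrm d\tau=0,\quad\mathrm dc=0,\\
m=2,\ d=4:&\mathrm dy_0-y_1\mathrm d\tau=0,\quad\mathrm dy_1-y_2\mathrm d\tau=0,\quad\mathrm dc=0.
\end{array}$$
Let $\eta=(\tau,y_0,y_1,c)$, omitting $c$ in the first line. In each case, $\eta$ has more than $r$ components and $\ker\mathrm D\eta\subseteq\mathcal E$. By (2), $\eta|_{M^*}$ is an immersion of positive codimension. So there is a function $h=h(\eta)$ which vanishes on $M^*$ and has $\mathrm dh(x_p)\neq0$.

For any function $f(\eta)$, the contact vector field
$$X_f=-f_{y_1}\cdot\partial_\tau+(f-y_1\cdot f_{y_1})\partial_{y_0}+(f_\tau+y_1f_{y_0})\cdot\partial_{y_1}$$
preserves $\mathcal E$ in the first two lines. In the third, it does so after adding the prolongation term $(\partial_\tau+y_1\partial_{y_0}+y_2\partial_{y_1})^2f\;\partial_{y_2}$. By the chain rule,
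$$X_{\varphi(h)}=\varphi(h)\partial_{y_0}+\varphi'(h)Y_1+\varphi''(h)Y_2,$$
with $Y_1,Y_2$ independent of $\varphi$. Since $\partial_{y_0}\notin\mathcal E$, Lemma 7 applies.

(b) By Chen and Trenn (2021), we may assume that $\Xi$ is in the **(INWF)**. The maps $\xi\mapsto(\xi_1,2\xi_2)$ and $\xi\mapsto(\xi_1,(1+\|\xi_2\|^2)\xi_2)$ preserve its triple. Suppose that they preserve $W_\epsilon$, and let $g_\epsilon$ be its $\xi_2$-component.

The first map gives $g_\epsilon(\xi_1,\xi_2)=2^jg_\epsilon(\xi_1,2^{-j}\xi_2)$ for all $j\ge0$, on a neighborhood independent of $\epsilon$. Letting $j\to\infty$ shows that $g_\epsilon$ is linear in $\xi_2$. The second map then gives $\langle\xi_2,g_\epsilon\rangle=0$. Hence $\|\xi_2\|$ is constant along solutions near $x_p$, and those starting outside $M^*$ cannot converge to $M^*$. ∎

In particular, the perturbed system of Chen and Trenn (2021) depends on the choice of $\psi$, and no other construction avoids such a dependence.

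## 5. Coordinate-free rules for generic DAEs

The next lemma is an instance of the theory of Kruglikov and Lychagin (2016, cf. Theorem 21 of the arXiv version). We include a short proof. It uses the theorem of Rosenlicht (1956): for an algebraic group acting on an irreducible complex variety, the transcendence degree of the field of rational invariants equals the codimension of a generic orbit.

**Lemma 9.** *If $rm>n$, there is a generic class, defined by a condition on a finite jet of $\mathcal E$ alone, which has a canonical immersion into $\mathbb R^n$.*

**Proof.** The complex $k$-jets at $0$ of rank-$m$ distributions form an irreducible variety $J^k$. Writing $\mathcal E=\{\mathrm dz=A\,\mathrm du\}$, we get a dense affine chart whose coordinates are the derivatives $A^{ab}_\alpha$, $|\alpha|\le k$, of the entries of $A$. The group $G^{k+1}$ of $(k+1)$-jets of diffeomorphisms fixing $0$ acts on $J^k$, and
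$$\dim J^k-\dim G^{k+1}=\binom{n+k}{n}\Big(rm-n\,\frac{n+k+1}{k+1}\Big)+n.$$
This tends to infinity with $k$. By Rosenlicht's theorem, there are rational invariants which depend on derivatives of arbitrarily high order. The action is defined over $\mathbb R$, so we may take them with real coefficients.

An invariant $I$ defines a function $I[\mathcal E](x)$ by evaluation on the jet of $\mathcal E$ at $x$, translated to $0$. The set where $I$ is regular is open and invariant, and there $I[\psi_*\mathcal E]\circ\psi=I[\mathcal E]$. The gradient of $I[\mathcal E]$ is given by the total derivatives
$$D_iI=\sum_{a,b,\alpha}A^{ab}_{\alpha+1_i}\frac{\partial I}{\partial A^{ab}_\alpha},\qquad i=1,\dots,n.$$

Let $\mathbb K$ be the field of real rational functions of the variables $A^{ab}_\alpha$ of all orders. We claim that the gradients of the invariants span $\mathbb K^n$. Otherwise, there is $0\ne\beta\in\mathbb K^n$ with $\sum_i\beta_iD_iI=0$ for all $I$. Take $I$ whose exact order $k$ exceeds the order of $\beta$. The variables of order $k+1$ enter this identity linearly, so their coefficients vanish. Equivalently, for all $a,b$,
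$$\Big(\sum_i\beta_is_i\Big)\Big(\sum_{|\alpha|=k}\frac{\partial I}{\partial A^{ab}_\alpha}s^\alpha\Big)=0\quad\text{in }\mathbb K[s_1,\dots,s_n].$$
For some $a,b$, both factors are nonzero, which is a contradiction.

Hence there are invariants $I_1,\dots,I_n$ with $\det(D_iI_j)\neq0$ in $\mathbb K$. Consider the germs for which all $I_j$ are regular at the jet of $\mathcal E$ and
$$\Phi=(I_1[\mathcal E],\dots,I_n[\mathcal E])$$
is a local diffeomorphism. They form a class, which contains all germs whose jets lie outside a proper algebraic set. On this class, $\Phi$ is a canonical immersion. ∎

**Theorem 10.** *Fix $0\le r<n$ and consider index-1 DAEs with $\operatorname{rank}E=r$.*

*(a) Some generic class has a coordinate-free perturbed system if and only if $r(n-r)>n$.*

*(b) Some generic class has a coordinate-free projector if and only if $r(n-r)>n$ or $r\in\{0,n-1\}$.*

*If $r(n-r)>n$, the class can be defined by a condition on $\ker E$ alone, and all conclusions of Theorem 6 hold on it.*

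**Proof.** *If.* For $rm>n$, combine Lemma 9 with Theorem 6. For $r\in\{0,n-1\}$, the distribution $\mathcal E$ is involutive and we take the projector of Chen and Trenn (2021).

*Only if.* For $r\in\{0,n-1\}$, Theorem 8(b) excludes a perturbed system. The inequality $rm\le n$ is equivalent to $(r-1)(m-1)\le1$, so the remaining cases are $r=1$, $m\ge2$, and $r=m=2$. In the first case, maximal rank of $\mathrm d\omega|_{\mathcal E}$ is a nonempty open condition on jets. In the second, so is growth $(2,3,4)$. Thus every generic class contains a DAE covered by Theorem 8(a). This excludes a projector and, by Remark 4, a perturbed system. ∎

## 6. DAEs with two algebraic constraints

Lemma 9 gives no formula for the invariants. It also does not apply to homogeneous distributions, whose scalar invariants are all constant. For $m=2$, we now give explicit constructions which cover such distributions too. We first find canonical coordinates on $M^*$ and then extend them to $X$.

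If $\mathcal E_1$ has rank 3, then $L=\mathcal E_1\cap TM^*$ is a line field on $M^*$ by (2). The function $K$ below is a classical semi-invariant of a linear differential operator, and a curvature of the pair $(v,L)$ in the sense of Jakubczyk and Kryński (2013).

**Lemma 11.** *Let $L$ be a line field on a manifold of dimension $r\ge2$. If a sufficiently high jet of $v$ lies in a certain open dense set, defined invariantly, then $(v,L)$ determines local coordinates $z$ without any choice.*

**Proof.** Let $Y$ span $L$, and write $\partial=[v,\cdot\,]$. Assume that $Y,\partial Y,\dots,\partial^{r-1}Y$ are independent. Then there is a unique operator
$$\mathcal L=\partial^r+a_1\partial^{r-1}+\dots+a_r$$
with $\mathcal LY=0$. Put $\delta=\partial+a_1/r$ and write $\mathcal L=\delta^r+b_2\delta^{r-2}+\dots+b_r$.

Replacing $Y$ by $fY$ replaces $\mathcal L$ by $f\mathcal Lf^{-1}$ and $a_1$ by $a_1-r\,v(f)/f$, hence $\delta$ by $f\delta f^{-1}$. So $K=b_r$ does not depend on $Y$. Set
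$$z=(K,vK,\dots,v^{r-1}K).$$

In coordinates $\zeta$ with $Y=\partial_{\zeta_r}$, the independence assumption and the condition $\det\mathrm Dz\ne0$ amount to the nonvanishing of a polynomial in a finite jet of $v$. It remains to show that this polynomial is nonzero. For
$$v=\zeta_2\partial_{\zeta_1}+\dots+\zeta_r\partial_{\zeta_{r-1}}+\tfrac12\zeta_1^2\partial_{\zeta_r},$$
we have $\partial^jY=(-1)^j\partial_{\zeta_{r-j}}$ for $j<r$, and $\partial^rY=(-1)^r\zeta_1Y$. Hence $K=\pm\zeta_1$ and $z=\pm\zeta$. ∎

Next, let $\mathcal D$ be a distribution of growth $(2,3,5,\dots)$ with a frame $X_1,X_2$. Put
$$X_3=[X_1,X_2],\qquad X_4=[X_1,X_3],\qquad X_5=[X_2,X_3].$$
Let $h_i(\lambda)=\lambda(X_i)$ on the cotangent bundle. Let $H_i$ be the Hamiltonian field of $h_i$, so that $H_i$ projects to $X_i$ and $H_ih_j=\lambda([X_i,X_j])$. The field
$$S=h_5H_1-h_4H_2$$
annihilates $h_1,h_2,h_3$ on $\mathcal D_1^\perp=\{h_1=h_2=h_3=0\}$, so it is tangent to this bundle. Its nonconstant trajectories are the regular abnormal extremals (Doubrov and Zelenko, 2009, Lemma 2.1). For small $\lambda\in\mathcal D_1^\perp$, let $\exp(\lambda)$ be the base point, at time 1, of the trajectory starting from $\lambda$.

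**Lemma 12.** *The map $\exp$ is smooth near the zero section. The curve $t\mapsto\exp(t\lambda)$ is tangent to $\mathcal D$ and has initial velocity*
$$\sigma(\lambda)=h_5(\lambda)X_1-h_4(\lambda)X_2.$$
*The linear map $\sigma:\mathcal D_1^\perp\to\mathcal D$ is onto, with kernel $\mathcal D_2^\perp$. A change of frame multiplies $\sigma$ by a positive function of the base point, and replaces $\exp(\lambda)$ by $\exp(\rho(\lambda)\lambda)$ with $\rho$ smooth and positive.*

**Proof.** The field $S$ vanishes on the zero section. If $\lambda(t)$ is a trajectory, so is $c\lambda(ct)$ for every real $c$. Thus $\exp(t\lambda)$ is the base curve of $\lambda(t)$, and its velocity is $\sigma(\lambda(t))\in\mathcal D$. The image and kernel of $\sigma$ are as stated because $X_1,\dots,X_5$ is a frame of $\mathcal D_2$.

Change the frame by a matrix function $g$ with determinant $\Delta$. On $\mathcal D_1^\perp$, the pair $(H_1,H_2)$ is multiplied by $g$, and $(h_4,h_5)$ by $\Delta g$. Hence $S$ is multiplied by $\Delta^2$, which is a change of time. Denoting the new map by $\exp'$, we obtain $\rho(\lambda)=\int_0^1\Delta^2(\exp'(t\lambda))\,\mathrm dt$. ∎

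This already gives a rule which needs no genericity of $F$.

**Theorem 13.** *The class of all index-1 DAEs in $\mathbb R^5$ with $\ker E$ of growth $(2,3,5)$ has a coordinate-free impulse-free projector, given by*
$$\Omega(\exp\lambda)=q,\qquad\lambda\in\mathcal E_1^\perp(q),\quad q\in M^*.\tag{8}$$

**Proof.** Here $\mathcal E_2^\perp=0$, so $\sigma$ is an isomorphism. By (2), the restriction of $\exp$ to $\mathcal E_1^\perp|_{M^*}$ is a local diffeomorphism, and (8) is an impulse-free projector. By Lemma 12, it does not depend on the frame. ∎

The other growths are handled by deprolongation. The first part of the next lemma is classical (see Kruglikov, 2011, Theorem 5).

**Lemma 14.** *Let $\mathcal D$ have growth $(2,3,4,\dots)$ on $X$. There is a unique line field $\mathcal C\subset\mathcal D$ with $[\mathcal C,\mathcal D_1]\subseteq\mathcal D_1$. Its local leaf space $\operatorname{pr}:X\to\bar X$ carries a rank-2 distribution $\bar{\mathcal D}$ such that $\mathcal D_{j+1}$ is the preimage of $\bar{\mathcal D}_j$.*

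*Moreover, an immersion $\bar\Phi$ of $\bar X$ into a Euclidean space determines such an immersion $\Phi$ of $X$ without any choice. Orthogonal transformations of $\bar\Phi$ induce orthogonal transformations of $\Phi$.*

**Proof.** The bracket induces a bundle map $\mathcal D\to\operatorname{Hom}(\mathcal D_1/\mathcal D,\mathcal D_2/\mathcal D_1)$ of rank one, and $\mathcal C$ is its kernel. Flows along $\mathcal C$ preserve $\mathcal D_1$, so $\mathcal D_1$ and its derived flag descend to $\bar X$.

Put $\phi=\bar\Phi\circ\operatorname{pr}$. Let $\Pi(x)$ be the matrix of the orthogonal projection onto the line $\mathrm D\phi(x)\mathcal D(x)$, and set $\Phi=(\phi,\Pi)$. Take a frame $Y,Z$ of $\mathcal D$ with $Y\in\mathcal C$. The line is spanned by $Z\phi$. The vector $Y(Z\phi)=[Y,Z]\phi$ is independent of $Z\phi$, because $Z$ and $[Y,Z]$ are independent modulo $\mathcal C=\ker\mathrm D\phi$. Hence $Y\Pi\ne0$, and $\Phi$ is an immersion. An orthogonal matrix $O$ acts by $(\phi,\Pi)\mapsto(O\phi,O\Pi O^T)$, which is orthogonal for the Frobenius norm. ∎

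**Theorem 15.** *Consider index-1 DAEs with $m=2$ for which the derived flag of $\ker E$ has constant ranks. Let $d$ be the dimension of the involutive closure of $\ker E$.*

*(a) For $d=2$, there is a coordinate-free projector, but no nonempty class has a coordinate-free perturbed system.*

*(b) For $d\in\{3,4\}$, no nonempty class has a coordinate-free projector.*

*(c) For $d\ge5$, there is a class on which all conclusions of Theorem 6 hold. For every such $E$, it contains $(E,F)$ whenever a finite jet of $(M^*,v)$ lies in a certain open dense set.*

**Proof.** Parts (a) and (b) follow from Chen and Trenn (2021) and Theorem 8. For (c), we construct a canonical immersion. We impose the condition of Lemma 11, which gives canonical coordinates $z$ on $M^*$. This condition is open in the jet of $(M^*,v)$, and it is dense because it is dense in $v$ for each fixed $M^*$. By (2), restriction of covectors gives
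$$\mathcal E^\perp(q)\cong T_q^*M^*\cong\mathbb R^r,\qquad q\in M^*,\tag{9}$$
and hence a canonical inner product on $\mathcal E^\perp(q)$.

Since $d\ge5$, the rank of $\mathcal E_2$ is 4 or 5. If it is 4, then $\mathcal E_3$ has rank 5 or 6 by Lemma 14. So there are three cases.

*Case 1: growth $(2,3,5,\dots)$.* Over $M^*$, let $\mathcal N$ be the orthogonal complement of $\mathcal E_2^\perp$ in $\mathcal E_1^\perp$. By Lemma 12 and (2), $\exp:\mathcal N\to X$ is a local diffeomorphism. Write its inverse as $(z,w)$, where $z$ gives the base point and $w\in\mathbb R^r$ is the covector under (9). The map $z$ is canonical, and $w$ is canonical up to a smooth positive factor. It remains to fix this factor.

Write $w=u_1e_1(z)+u_2e_2(z)$ in any frame of $\mathcal N$. Then $(z,u)$ are coordinates, $\mathrm du_1,\mathrm du_2$ is a coframe on $\mathcal E$, and $R=u_1\partial_{u_1}+u_2\partial_{u_2}$ lies in $\mathcal E$. The forms $\mathrm dz$ and $w\wedge\mathrm dw$, with values in $\mathbb R^r$ and $\Lambda^2\mathbb R^r$, both vanish on $R$. By Hadamard's lemma, a form $\alpha_1\mathrm du_1+\alpha_2\mathrm du_2$ with $\alpha_1u_1+\alpha_2u_2=0$ is a smooth multiple of $\vartheta=u_1\mathrm du_2-u_2\mathrm du_1$. Thus
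$$\mathrm dz|_{\mathcal E}=a\,\vartheta,\qquad (w\wedge\mathrm dw)|_{\mathcal E}=b\,\vartheta$$
with smooth $a$ and $b$. On $M^*$, we have $b=e_1\wedge e_2\ne0$. The fields $\partial_{u_1}-u_2a\cdot\partial_z$ and $\partial_{u_2}+u_1a\cdot\partial_z$ span $\mathcal E$, and their bracket on $M^*$ is $2a\cdot\partial_z$. Since $\mathcal E_1$ has rank 3, also $a\ne0$ there.

Hence $\kappa=\|a\|/\|b\|$ is smooth and positive. It does not depend on $e_1,e_2$, because outside $M^*$ it equals $\|\mathrm dz(Y)\|/\|w\wedge\mathrm dw(Y)\|$ for any $Y\in\mathcal E$ independent of $R$. Replacing $w$ by $\rho w$ replaces $\kappa$ by $\kappa/\rho^2$. Therefore
$$\Phi=(z,\sqrt\kappa\,w)$$
is canonical, and it is an immersion near $M^*$.

*Case 2: growth $(2,3,4,6,\dots)$.* Apply Lemma 14. The distribution $\bar{\mathcal E}$ has growth $(2,3,5,\dots)$. By (2), $\operatorname{pr}$ embeds $M^*$ as a hypersurface $\bar M$, to which $\bar{\mathcal E}$ is not tangent. The annihilators $\bar{\mathcal E}_1^\perp\supset\bar{\mathcal E}_2^\perp$ pull back to $\mathcal E_2^\perp\supset\mathcal E_3^\perp$, so (9) gives them inner products over $\bar M$. Let $\mathcal N$ be the orthogonal complement of the second in the first.

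The map $\sigma:\mathcal N\to\bar{\mathcal E}|_{\bar M}$ is an isomorphism, so exactly one line of each Euclidean plane $\mathcal N(q)$ is mapped into $T_q\bar M$. Let $\mathcal N_+$ and $\mathcal N_-$ be the two lines at angle $\pi/4$ to it. Each map $\exp:\mathcal N_\pm\to\bar X$ is a local diffeomorphism. Taking base points defines two retractions $\pi_\pm:\bar X\to\bar M$, which do not depend on the frame by Lemma 12.

On $\bar M$, the kernels of $\mathrm D\pi_\pm$ are the distinct lines $\sigma(\mathcal N_\pm)$. Hence
$$\bar\Phi=(z\circ\pi_+,\,z\circ\pi_-)$$
is an immersion. It is canonical up to the exchange of its two halves, which is orthogonal. Lemma 14 lifts it to $X$.

*Case 3: growth $(2,3,4,5,\dots)$.* Lemma 14 applies twice and gives a submersion $X\to\hat X$ with two-dimensional fibres. We impose the further open dense condition that $M^*$ be transverse to these fibres. Then $M^*\to\hat X$ is a local diffeomorphism, and $z$ becomes a canonical chart of $\hat X$. Lifting it twice by Lemma 14 gives $\Phi$.

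In all three cases, Theorem 6 completes the proof. ∎

**Remark 16.** The genericity of $F$ in Theorem 15(c) cannot be dropped. On $\mathbb R^5$, let
$$\mathcal E=\{\mathrm dy_j=y_{j+1}\mathrm d\tau,\ j=0,1,2\},\qquad M^*=\{\tau=y_3=0\},$$
and let $v$ be arbitrary. Then $d=5$, but Lemma 7 applies with $h=\tau$ and $Y_j=\partial_{y_j}$, $0\le j\le3$.

**Remark 17.** For $n\le4$, Theorem 8(a) covers every non-involutive $\mathcal E$ whose derived flag has constant ranks. Under this rank assumption, five is therefore the smallest dimension in which a coordinate-free projector exists without involutivity.

## 7. Example

Consider the DAE with states $(z,u)\in\mathbb R^3\times\mathbb R^2$, given by
$$\dot z-\begin{bmatrix}1\\u_1\\u_2\end{bmatrix}(u_1\dot u_2-u_2\dot u_1)=-z,\qquad0=u,\tag{10}$$
and let $x_p=0$. With $a=(1,u_1,u_2)$, the distribution $\mathcal E$ is spanned by $X_1=\partial_{u_1}-u_2a\cdot\partial_z$ and $X_2=\partial_{u_2}+u_1a\cdot\partial_z$. We have
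$$X_3=(2,3u_1,3u_2)\cdot\partial_z,\qquad X_4=3\partial_{z_2},\qquad X_5=3\partial_{z_3}.$$
The growth is $(2,3,5)$, so (10) has no **(INWF)**. By the Chow–Rashevskii theorem, every consistent point can be reached from every initial point by an impulse-free jump.

A natural attempt is to move the algebraic variables to zero along a straight segment and to lift this path to $\mathcal E$. Start from $z=0$, $u=(1,0)$, and use $(u_1,\,u_2-\gamma u_1(1-u_1))$ as algebraic variables, with $\gamma\in\mathbb R$. The path is then $u=(s,\gamma s(1-s))$, with $s$ decreasing from 1 to 0, and the jump ends at
$$z^+=\int_0^1\big(1,\,s,\,\gamma s(1-s)\big)\gamma s^2\,\mathrm ds=\Big(\frac\gamma3,\frac\gamma4,\frac{\gamma^2}{20}\Big).$$
So this rule depends on the coordinates.

Now apply (8). Since $X_4$ and $X_5$ commute with $X_1$ and $X_2$, the functions $h_4,h_5$ are constant along $S$. Hence $\dot u=(h_5,-h_4)$ is constant, and the abnormal curves issuing from $M^*$ are the rays $z=\mathrm{const}$. Thus $\Omega(z,u)=(z,0)$.

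**Proposition 18.** *Every coordinate-free projector, on any class containing (10), assigns to it the germ $\Omega(z,u)=(z,0)$ at the origin.*

**Proof.** Write $z'=(z_2,z_3)$, and let $\Omega_1,\Omega'$ be the corresponding components of the assigned projector. For $g\in GL(2,\mathbb R)$, the linear map
$$(z_1,z',u)\mapsto\big((\det g)z_1,\ (\det g)gz',\ gu\big)$$
preserves the triple, so it commutes with $\Omega$.

For $g=\frac12I$, this map is the dilation with weights $2,3,1$ on $z_1,z',u$. Iterating it and using Taylor's formula shows that $\Omega_1$ and $\Omega'$ are weighted homogeneous polynomials of weights 2 and 3. Since $\Omega$ is the identity on $M^*$,
$$\Omega_1=z_1+p_2(u),\qquad\Omega'=z'+z_1Bu+p_3(u),$$
where $B$ is a constant matrix and $p_j$ is homogeneous of degree $j$. The condition $\ker\mathrm D\Omega=\mathcal E$ on $M^*$ gives $B=0$.

For $g\in SL(2,\mathbb R)$, we get $p_2(gu)=p_2(u)$ and $p_3(gu)=gp_3(u)$. This group is transitive on $\mathbb R^2\setminus\{0\}$, so $p_2=0$. The vector $p_3(1,0)$ is fixed by the stabilizer of $(1,0)$, hence it is a multiple of $(1,0)$. By transitivity, $p_3$ is linear. Being also cubic, it vanishes. ∎

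## 8. Conclusions

We have shown that involutivity of $\ker E$ is not the limit of coordinate-free consistent initialization for index-1 DAEs. Generic DAEs have a local coordinate-free singular perturbed system exactly when $r(n-r)>n$, and its limit is then a smooth impulse-free projector. For two algebraic constraints and a derived flag of constant ranks, a coordinate-free projector exists for generic $F$ exactly when the involutive closure of $\ker E$ does not have dimension 3 or 4.

The rules use higher derivatives of the data, and we make no claim about their behavior near the boundary of their classes. We also do not claim uniqueness beyond Proposition 18. Finding the smallest number of derivatives needed, and extending Theorem 15 to three or more constraints, remain open.
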